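# Optimal Best-of-Both-Worlds Guarantees for Resource Allocation with Non-Stationary Customers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online resource allocation in which click-through rates must be learned and only the total arrival rate of each customer type is known. For $n$ resources, $T$ periods and a parameter set $\Theta$, Zhang, Qin and Chou (2024) combined regret $\tilde O(\sqrt{n|\Theta|T})$ under stationary arrivals with a competitive ratio of about $0.387$ under arbitrary arrivals. We improve their theorem in three ways with one algorithm. The ratio rises to $1-1/e$, which we show is optimal already for $|\Theta|=3$. The additive term falls to $\tilde O(\sqrt{n\min\{n,|\Theta|\}T})$, which is optimal for stationary arrivals. Finally, the regret remains $\tilde O(\sqrt T)$ whenever arrival rates stay within constant factors of their averages, and is $\tilde O(T^{2/3})$ if they are only bounded below in this way. Matching lower bounds show that this change of rate is unavoidable.

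## 1 Introduction

An advertising platform can often forecast how many customers of each kind will visit during a campaign. It knows much less about when they will come and what they will click on. Budget spent early may be needed later, by customers whose preferences the platform has had no chance to observe.

A good policy should be nearly optimal when the traffic permits learning, and as safe as possible when it does not. We give such a policy, called Balance–Refine–Commit (BRC), and show that the two goals do not conflict.

Sections 1.1 and 1.2 describe our results and earlier work. Section 2 sets up the model, Section 3 presents the algorithm and its guarantees, and Section 4 concludes. The appendices contain complete proofs.

### 1.1 Basic Setup and Contributions

#### 1.1.1 Basic setup

We use the model of Zhang et al. (2024). Resource $i\in[n]$ has revenue $r_i\in(0,1]$, integer capacity $c_i\in[1,T]$, and an unknown parameter $\theta_i^*$ in a finite set $\Theta$. A customer of type $l\in[L]$ who is offered $i$ buys it with probability $f_{il}(\theta_i^*)$, where the functions $f_{il}$ are known. The type arriving in period $t$ is drawn independently from an unknown distribution $\mu^t$. The totals $\lambda=\sum_{t=1}^T\mu^t$ are known. Throughout,
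$$K=|\Theta|,\qquad d=n\min\{n,K\},\qquad b=\ln(5nKT^2).$$

#### 1.1.2 Main Contributions

Theorem 3.1 of Zhang et al. (2024) gives regret $\tilde O(\sqrt{nKT})$ for stationary arrivals. For arbitrary arrivals, with $c_{\min}=\min_ic_i$, it gives
$$\mathrm{OPT}\le\Big(1+\frac{(1+c_{\min})(1-e^{-1/c_{\min}})}{1-1/e}\Big)\mathbb E[\mathrm{ALG}]+\tilde O(\sqrt{nKT}).$$
Their introduction reads this as a ratio of $1-1/e$ for large capacities. However, the factor tends to $1+e/(e-1)$, so the ratio it yields is $(e-1)/(2e-1)\approx0.387$. We know of no stronger simultaneous guarantee in this model. The table compares the resulting bounds on $\mathrm{OPT}-\mathbb E[\mathrm{ALG}]$.

| Arrivals | Zhang et al. (large capacities) | BRC (all capacities) |
|---|---|---|
| Arbitrary | $0.613\,\mathrm{OPT}+\tilde O(\sqrt{nKT})$ | $\mathrm{OPT}/e+\tilde O(\sqrt{dT})$ |
| $\mu^t\ge\sigma\lambda/T$ | no separate bound | $\tilde O((dT^2/\sigma)^{1/3})$ |
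| $\sigma\lambda/T\le\mu^t\le\kappa\lambda/T$ | no separate bound | $\tilde O(\sqrt{\kappa dT/\sigma})$ |
| Stationary | $\tilde O(\sqrt{nKT})$ | $\tilde O(\sqrt{dT})$ |

**The Optimal Competitive Ratio.** The classical $1-1/e$ barrier relies on an unknown arrival sequence, whereas here $\lambda$ is known. Indeed, for $K=1$ the asymptotic ratio is one. We prove that three candidate parameters per resource restore the barrier.

**Sublinear Regret Far from Stationarity.** The second and third rows allow the arrival distribution to move by a constant amount in every period. BRC knows neither $\sigma$ nor $\kappa$. For fixed $K\ge2$, the smaller of these two bounds is tight in $n,T,\sigma,\kappa$ up to logarithms.

**Large Parameter Sets.** Once $K$ exceeds $n$, our bounds depend on $K$ only through a logarithm. Like those of Zhang et al., they do not depend on $L$.

### 1.2 Literature Review

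**Contextual Bandits with Knapsacks.** Badanidiyuru et al. (2014) introduced the problem with i.i.d. contexts. Han et al. (2023) and Slivkins et al. (2023) treated it by regression. Sarkar and Sinha (2026) allow adversarial contexts and bound regret together with constraint violation. Lyu and Cheung (2023) use advice on the total demand volume in a model without customer types.

**Online Resource Allocation.** Inventory balancing attains the ratio $1-1/e$ (Mehta et al., 2007; Golrezaei et al., 2014). Without a forecast, Mirrokni et al. (2012) showed that near-optimality in random order rules out a constant adversarial ratio for weighted allocation. Balseiro et al. (2023) obtain simultaneous guarantees with a ratio that depends on the budget per period. Feng et al. (2026) use historical type samples and a lower bound on arrival probabilities. In their model the reward is seen before each decision.

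Closest to our work are Zhang et al. (2024) and Cheung et al. (2022). The latter combined balancing with bandit learning to obtain the ratio $1-1/e$, without sublinear regret for stationary arrivals. Our first phase builds on their method.

We also borrow inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), the log-determinant barrier (Foster et al., 2020), and the epoch induction of Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Our probing rule resembles query by committee (Seung et al., 1992), and our stopping rule uses the ski-rental principle. The building block of our ratio bound adapts the $1-(1-1/k)^k$ instance of Azar et al. (2017). The recursion that reduces it to three candidates appears to be new.

## 2 Model

In period $t$ the algorithm sees the type $J_t$. It then rejects the customer, or offers a resource $I_t$ and observes the purchase indicator $a_t$. Let $y_i^t=\sum_{\tau\le t}\mathbf 1\{I_\tau=i\}a_\tau$. The revenue is
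$$\mathrm{ALG}=F(y^T),\qquad F(y)=\sum_ir_i\min\{c_i,y_i\}.$$
Thus a depleted resource may still be displayed, but earns nothing. Cheung et al. (2022) state this convention, and the analysis of Zhang et al. (2024) also uses it. The function $F$ is concave, nondecreasing and $1$-Lipschitz in $\ell_1$. We discard types with $\lambda_l=0$, and write $\mathcal H_t$ for the history through period $t$.

### 2.1 Measuring Non-Stationarity

For $0<\sigma\le1\le\kappa$, we call the arrivals *$(\sigma,\kappa)$-bounded* if
$$\sigma\lambda_l/T\le\mu_l^t\le\kappa\lambda_l/T\qquad\text{for all }l,t.$$
Stationarity is the case $\sigma=\kappa=1$. The upper bound is vacuous when $\kappa=T$. We write $\lambda^{\le t}=\sum_{\tau\le t}\mu^\tau$ and $\lambda^{>t}=\lambda-\lambda^{\le t}$. Both are unknown to the algorithm, which sees only the vector $N^t$ of realized type counts.

### 2.2 Learning the Click-Through Rates

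Let $\Lambda_i^t(\alpha)$ be the likelihood, under $\alpha\in\Theta$, of the responses to offers of $i$ through period $t$. Starting from $\Omega_i^0=\Theta$, set
$$\Omega_i^t=\Big\{\alpha\in\Omega_i^{t-1}:\Lambda_i^t(\alpha)\ge e^{-b}\max_{\alpha'\in\Omega_i^{t-1}}\Lambda_i^t(\alpha')\Big\},\qquad\Omega^t=\prod_i\Omega_i^t.$$
For a pair $p=(\alpha,\alpha')$, define
$$\Delta_{il}(p)=\big(\sqrt{f_{il}(\alpha)}-\sqrt{f_{il}(\alpha')}\big)^2,\qquad X_i^t(p)=\sum_{\tau\le t}\mathbf 1\{I_\tau=i\}\Delta_{iJ_\tau}(p).$$

A *plan* is a matrix $s\ge0$ with $\sum_is_{il}\le1$ for each $l$. It offers $i$ to type $l$ with probability $s_{il}$. We measure the remaining uncertainty about a plan by
$$\rho_i(s,p)=\sum_l\lambda_ls_{il}\Delta_{il}(p),\qquad\rho_i^t(s)=\max_{p\in(\Omega_i^t)^2}\rho_i(s,p),\qquad\rho^t(s)=\max_i\rho_i^t(s).$$

### 2.3 A Deterministic Bound on the Optimal Revenue

For $\theta\in\Theta^n$ and $\nu\in\mathbb R^L$, let $A_\theta(\nu,s)\in\mathbb R^n$ have coordinates $\sum_l\nu_ls_{il}f_{il}(\theta_i)$. Define
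$$V_\theta(s)=F(A_\theta(\lambda,s)),\qquad\mathrm{OPT}(\theta)=\max_sV_\theta(s),\qquad g_\theta(s)=\mathrm{OPT}(\theta)-V_\theta(s).$$
Our benchmark is the linear programming value $\mathrm{OPT}=\mathrm{OPT}(\theta^*)\le T$, attained by a plan $s^*$. It bounds the expected revenue of every policy, including one that knows $\theta^*$. To see this, let $\lambda_ls_{il}$ be the expected number of offers of $i$ to type $l$. Then $\mathbb Ey^T=A_{\theta^*}(\lambda,s)$, and Jensen's inequality applies.

Let $s^t_{il}=\mathbb P(I_t=i\mid\mathcal H_{t-1},J_t=l)$ be the plan used in period $t$. Continuing with a plan $\pi$ after period $t$ produces the overall plan $s^{t,\pi}$ given by
$$\lambda_ls_{il}^{t,\pi}=\sum_{\tau\le t}\mu_l^\tau s_{il}^\tau+\lambda_l^{>t}\pi_{il}.$$
The *sunk loss* $D_t(\theta)=\min_\pi g_\theta(s^{t,\pi})$ is the revenue that no continuation can recover. Changing the plan in one period changes $V_\theta$ by at most one. Hence
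$$D_0(\theta)=0,\qquad D_t(\theta)\le D_{t-1}(\theta)+1.\tag{1}$$

## 3 Algorithm and Analysis

Section 3.1 defines BRC, Section 3.2 states its guarantees and the lower bounds, and Section 3.3 outlines the analysis.

### 3.1 The BRC Algorithm

BRC balances inventory until it knows the value of every plan to within a small fraction of the optimum. If this happens early, it refines its estimate until the sunk loss overtakes the remaining uncertainty. It then commits to the best continuation it can find. The components are defined after the algorithm.

> **Algorithm 1: Balance–Refine–Commit.** Update $\Omega^t$ after every period.
>
> **Phase I (balance).** In period $t$, make a probe if the probing rule calls for one. Otherwise make the balancing offer. Then take any $\hat\theta\in\Omega^t$. If
> $$\max\{t,\;d\rho^t(s^\circ)\}\le10^{-6}\,\mathrm{OPT}(\hat\theta),\tag{2}$$
> set $t_1=t$ and $w=\mathrm{OPT}(\hat\theta)/100$, and enter Phase II.
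>
> **Phase II (refine).** At the end of each period $t\ge t_1$:
> 1. If $t>t_1$ and $256\,dT\rho^t(s)\le w^2$, halve $w$ and replace $\hat\theta$ by any member of $\Omega^t$.
> 2. If $t=t_1$ or $w$ was just halved, start a new epoch with a plan $s$ maximizing $V_{\hat\theta}+w\Phi$.
> 3. Compute a continuation $\pi$ and a loss estimate $\hat D_t$. The test *fires* if $\hat D_t>2w$ or $w\le1$. If it fires or $t=T$, set $t_2=t$ and enter Phase III. Otherwise use $s$ in period $t+1$.
>
> **Phase III (commit).** Use $\pi$ in all remaining periods.

**Exploration Potential.** If $K>n$, let
$$\Phi(s)=\frac1{nT}\sum_{i,l}\lambda_l\ln s_{il}.$$
If $K\le n$, choose for each $i$ a basis of the span of the functions $l\mapsto\sqrt{f_{il}(\alpha)}$, $\alpha\in\Theta$. Let $\phi_{il}$ be the vector of basis values at $l$, and set
$$\Phi(s)=\frac1{nK}\sum_i\ln\det\Sigma_i(s),\qquad\Sigma_i(s)=\sum_l\lambda_ls_{il}\phi_{il}\phi_{il}^\top,$$
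omitting resources whose span is zero. In both cases $\Phi$ is concave. Let $s^\circ$ maximize it over plans, and put $T_i=\sum_l\lambda_ls^\circ_{il}$.

**Probing.** In period $t$, the *level* $v$ of resource $i$ is the largest power of two not exceeding $\rho_i^{t-1}(s^\circ)$, or zero if that quantity is zero. The resource is *active* if $v\ge v_0:=\sqrt{bT/d}$.

For active $i$, consider the pairs $p\in(\Omega_i^{t-1})^2$ with $\rho_i(s^\circ,p)\ge v$. The *score* $h_{il}$ is the average of $\Delta_{il}(p)$ over these pairs, with weights proportional to $\exp(-X_i^{t-1}(p))$. Draw a resource $i$ according to $s^\circ_{\cdot J_t}$. Offer it as a probe if it is active and $h_{iJ_t}\ge v/(2T_i)$.

**Balancing.** Discount the revenues to
$$u_i^t=r_i\big(1-\exp(\min\{y_i^{t-1}/c_i,1\}-1)\big).$$
If $K\le n$, offer a resource maximizing $u_i^t\max_{\alpha\in\Omega_i^{t-1}}f_{iJ_t}(\alpha)$.

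If $K>n$, let $\hat f_i$ be the average of $f_{iJ_t}(\alpha)$ over $\alpha\in\Theta$, with weights proportional to $\Lambda_i^{t-1}(\alpha)$. Draw the offer from the probability vector $q$ maximizing $\sum_i(q_iu_i^t\hat f_i+\gamma\ln q_i)$, where $\gamma=\sqrt{b/T}$.

**Estimating the Sunk Loss.** The natural estimate $\lambda-N^t$ of future arrivals can have negative entries, so we optimize through prices. For $u\in[0,1]^n$, round each coordinate down to a multiple of $1/T$ to obtain $\tilde u$. The *price plan* $\pi_{\theta,u}$ assigns type $l$ to the first resource maximizing $\tilde u_if_{il}(\theta_i)$.

Let $\hat y_i^t(\theta)=\sum_{\tau\le t}\mathbf 1\{I_\tau=i\}f_{iJ_\tau}(\theta_i)$, $U=\prod_i[0,r_i]$ and $M=16n^2T^2$. Starting from $u^{(1)}=0$, compute for $k=1,\dots,M$
$$\pi^k=\pi_{\hat\theta,u^{(k)}},\qquad z^k=\hat y^t(\hat\theta)+A_{\hat\theta}(\lambda-N^t,\pi^k),\qquad u^{(k+1)}=\mathrm{Proj}_U\Big(u^{(k)}-\frac{z^k-c}{16nT^2}\Big).$$
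Return $\pi=\frac1M\sum_k\pi^k$ and $\hat D_t=\mathrm{OPT}(\hat\theta)-F\big(\frac1M\sum_kz^k\big)$.

BRC performs $O(\log T)$ concave maximizations over plans. We take all maximizations to be exact. Apart from these, a period requires a linear program, the balancing rule, and polynomially many arithmetic operations.

### 3.2 Performance Guarantees of BRC

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all arrival distributions, BRC satisfies*
$$\mathbb E[\mathrm{ALG}]\ge(1-1/e)\,\mathrm{OPT}-C\sqrt{dbT}.$$
*If the arrivals are $(\sigma,\kappa)$-bounded, it also satisfies*
$$\mathrm{OPT}-\mathbb E[\mathrm{ALG}]\le C\min\Big\{\sqrt{\kappa dbT/\sigma},\;(dbT^2/\sigma)^{1/3}\Big\}.$$

The next theorem shows in what sense these bounds are optimal.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ such that the following hold for every algorithm.*

*(a) For every $\varepsilon>0$ there are $n$ and $\delta>0$, and instances with $K=3$ and arbitrarily large $T$, on which $\mathrm{OPT}\ge\delta T$ and $\mathbb E[\mathrm{ALG}]\le(1-1/e+\varepsilon)\mathrm{OPT}$. The arrival sequence may be deterministic and known.*

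*(b) If $n\ge2$, $T\ge4n$, $0<\sigma\le1/2$ and $\kappa\ge4$, some $(\sigma,\kappa)$-bounded instance with $K=2$ has regret at least*
$$c_0\min\Big\{\sqrt{\kappa nT/\sigma},\;(nT^2/\sigma)^{1/3},\;T\Big\}.$$

*(c) If $n\ge4$, $K\ge2$ and $T\ge d$, some stationary instance has regret at least $c_0\sqrt{dT}$.*

### 3.3 Proof Sketch of Theorem 3.1

There are only $O(\sqrt{dbT})$ probes, whatever the arrivals. If Phase I never ends, balancing therefore gives the ratio $1-1/e$. If it does end, condition (2) ensures that little has been spent and that the model is roughly known. The stopping test then secures more than $3/4$ of the optimum.

Now suppose the arrivals are $(\sigma,\kappa)$-bounded, and let $R=\sqrt{dbT/\sigma}$. Unless $\mathrm{OPT}=O(R)$, Phase I ends within $O(R)$ periods. After $m$ periods of Phase II, the tolerance $w$ is $O(R\sqrt{T/m})$.

The sunk loss at that time is $O(R+m)$. For $m\le T/\kappa$ it is also $O(\sqrt\kappa R)$, because the offers made so far can be completed to a convex combination of nearly optimal plans. The test stops when uncertainty and sunk loss are comparable, which yields both rates.

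## 4 Conclusion

With known total arrival rates, the optimal worst-case ratio and the optimal stationary regret can be attained together. The same algorithm has sublinear regret under large fluctuations in traffic. We leave open the best ratio for $K=2$, and the exact dependence of the regret on $K$ when $\kappa/\sigma$ is large. We have not optimized the constants.

## References

- Abe, N. and Long, P. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., and Schapire, R. Taming the monster. ICML, 2014.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Azar, Y., Cohen, I. R., and Roytman, A. Online lower bounds via duality. SODA, 2017.
- Badanidiyuru, A., Langford, J., and Slivkins, A. Resourceful contextual bandits. COLT, 2014.
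- Balseiro, S., Lu, H., and Mirrokni, V. The best of many worlds. *Operations Research*, 2023.
- Cheung, W. C., Ma, W., Simchi-Levi, D., and Wang, X. Inventory balancing with online learning. *Management Science*, 2022.
- Feng, Y., Jiang, J., and Wang, Y. Non-stationary online resource allocation: Learning from a single sample. arXiv:2602.18114, 2026.
- Foster, D., Gentile, C., Mohri, M., and Zimmert, J. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- Foster, D. and Rakhlin, A. Beyond UCB. ICML, 2020.
- Golrezaei, N., Nazerzadeh, H., and Rusmevichientong, P. Real-time optimization of personalized assortments. *Management Science*, 2014.
- Han, Y., Zeng, J., Wang, Y., Xiang, Y., and Zhang, J. Optimal contextual bandits with knapsacks under realizability via regression oracles. AISTATS, 2023.
- Lyu, L. and Cheung, W. C. Online resource allocation: Bandits feedback and advice on time-varying demands. arXiv:2302.04182, 2023.
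- Mehta, A., Saberi, A., Vazirani, U., and Vazirani, V. AdWords and generalized online matching. *J. ACM*, 2007.
- Mirrokni, V., Oveis Gharan, S., and Zadimoghaddam, M. Simultaneous approximations for adversarial and stochastic online budgeted allocation. SODA, 2012.
- Sarkar, D. and Sinha, A. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.
- Seung, H. S., Opper, M., and Sompolinsky, H. Query by committee. COLT, 1992.
- Simchi-Levi, D. and Xu, Y. Bypassing the monster. *Math. Oper. Res.*, 2022.
- Slivkins, A., Sankararaman, K. A., and Foster, D. Contextual bandits with packing and covering constraints. COLT, 2023.
- Zhang, X., Qin, H., and Chou, M. C. Online resource allocation with non-stationary customers. ICML, 2024. arXiv:2401.16945.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

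## A Appendix: Technical Lemmas

If $db>T$, Theorem 3.1 follows from $\mathrm{OPT}\le T$. In Appendices A and B we therefore assume $db\le T$. We write $f_{il}=f_{il}(\theta_i^*)$ and $\xi=3\sqrt{nbT}$. We use Ville's inequality: a nonnegative supermartingale starting at one ever exceeds $e^b$ with probability at most $e^{-b}$.

**Lemma A.1.** *With probability at least $1-3nKe^{-b}$, we have $\theta^*\in\Omega^t$ for all $t$, and for all $i,t$ and $p\in(\Omega_i^t)^2$,*
$$X_i^t(p)\le12b,\qquad\sum_{\tau\le t}\sum_l\mu_l^\tau s_{il}^\tau\Delta_{il}(p)\le12b.$$

*Proof.* This is the standard likelihood argument. Fix $i$ and $\alpha$, and let $Z_t=\Lambda_i^t(\alpha)/\Lambda_i^t(\theta_i^*)$, a nonnegative supermartingale. For $x,x'\in[0,1]$,
$$\sqrt{xx'}+\sqrt{(1-x)(1-x')}\le1-\tfrac12(\sqrt x-\sqrt{x'})^2.$$
Hence $\sqrt{Z_t}\exp(S_t/2)$ is a supermartingale when $S_t$ is either of the two sums in the lemma, evaluated at $(\alpha,\theta_i^*)$. For the first sum, condition on $\mathcal H_{t-1},J_t,I_t$. For the second, condition on $\mathcal H_{t-1}$.

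With the stated probability, all $3nK$ supermartingales stay at most $e^b$. Then $\theta_i^*$ is never removed. Each $\alpha\in\Omega_i^t$ therefore has $Z_t\ge e^{-b}$, and so $S_t\le3b$. For a general pair, use $\Delta(\alpha,\alpha')\le2\Delta(\alpha,\theta_i^*)+2\Delta(\alpha',\theta_i^*)$. ∎

**Lemma A.2.** *With probability at least $1-e^{-b}$, each of the following is at most $\xi$, for all $t$, all $\theta\in\Theta^n$ and all $u\in[0,1]^n$:*

1. $\|y^t-\sum_{\tau\le t}A_{\theta^*}(\mu^\tau,s^\tau)\|_1$;
2. $\|\hat y^t(\theta)-\sum_{\tau\le t}A_\theta(\mu^\tau,s^\tau)\|_1$;
3. $\|A_\theta(N^t-\lambda^{\le t},\pi_{\theta,u})\|_1$ *and* $\|A_{\theta^*}(N^t-\lambda^{\le t},s^*)\|_1$;
4. $\sum_{\tau\le t}u_{I_\tau}^\tau(f_{I_\tau J_\tau}-a_\tau)$, *where rejections contribute zero.*

*Proof.* Write each norm as a maximum over $2^n$ sign vectors. For a fixed sign vector, each expression is a martingale whose increments lie in predictable intervals of length two. By Azuma–Hoeffding, it exceeds $\xi$ with probability at most $e^{-\xi^2/(2T)}=e^{-4.5nb}$. There are at most $K^n(T+1)^n$ price plans, so the number of events is at most $4T(4KT)^n\le e^{2nb}$. A union bound completes the proof. ∎

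For a resource $i$ and a level $v\in[v_0,T]$, let $Y_t\in[0,1]$ be the score if period $t$ is a probe of $i$ at level $v$, and zero otherwise. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{\tau\le t}(\frac12\mathbb E[Y_\tau\mid\mathcal H_{\tau-1}]-Y_\tau)$ is a supermartingale. There are at most $nT$ pairs $(i,v)$, as $v_0\ge1$. So with probability at least $1-nTe^{-b}$, all of them satisfy
$$\sum_t\mathbb E[Y_t\mid\mathcal H_{t-1}]\le2\sum_tY_t+2b.\tag{3}$$

Let $\mathcal E$ be the event that (3) and the conclusions of Lemmas A.1 and A.2 hold. By the choice of $b$, $\mathbb P(\mathcal E)\ge1-1/T$.

**Lemma A.3.** *Let $s$ be a plan with $\Phi(s)$ finite, and let $G=\nabla\Phi(s)$. Then $G\ge0$ and $\langle G,s\rangle\le1$. For all $\theta,\theta'\in\Omega^t$ and all plans $s'$,*
$$|V_\theta(s')-V_{\theta'}(s')|\le2\sqrt{dT\rho^t(s)\langle G,s'\rangle},\tag{4}$$
$$\big|\sqrt{V_\theta(s')}-\sqrt{V_{\theta'}(s')}\big|\le\sqrt{d\rho^t(s^\circ)}.\tag{5}$$

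*Proof.* Write $\Delta_{il}=\Delta_{il}(\theta_i,\theta_i')$, and set
$$Q_1=\sum_{i,l}\lambda_ls'_{il}\sqrt{\Delta_{il}},\qquad Q_2=\sum_{i,l}\lambda_ls'_{il}\Delta_{il}.$$
The left side of (4) is at most $2Q_1$, because $|x-x'|\le2|\sqrt x-\sqrt{x'}|$ on $[0,1]$.

The left side of (5) is at most $\sqrt{Q_2}$. Indeed, $\sqrt{A_\theta(\lambda,s')_i}$ is a weighted Euclidean norm of $(\sqrt{f_{il}(\theta_i)})_l$. Truncation at $\sqrt{c_i}$ is a contraction, and $\sqrt{V_\theta(s')}$ is the Euclidean norm of the truncated values with weights $r_i\le1$. Apply the triangle inequality to both norms.

Suppose $K>n$. Then $G_{il}=\lambda_l/(nTs_{il})$, so $\langle G,s\rangle=1$. By Cauchy–Schwarz and $s'_{il}\le1$,
$$Q_1^2\le\Big(\sum_{i,l}\lambda_l\frac{s'_{il}}{s_{il}}\Big)\Big(\sum_{i,l}\lambda_ls_{il}\Delta_{il}\Big)\le nT\langle G,s'\rangle\cdot n\rho^t(s).$$
Also $s^\circ_{il}=1/n$, so $Q_2\le n^2\rho^t(s^\circ)$.

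Suppose $K\le n$. Then $G_{il}=\lambda_l\phi_{il}^\top\Sigma_i(s)^{-1}\phi_{il}/d\ge0$ and $\langle G,s'\rangle=\frac1d\sum_i\operatorname{tr}(\Sigma_i(s)^{-1}\Sigma_i(s'))$. In particular $\langle G,s\rangle\le1$. There are vectors $x_i$ with $\Delta_{il}=(x_i^\top\phi_{il})^2$ for all $l$. Thus
$$Q_2=\sum_ix_i^\top\Sigma_i(s')x_i\le\sum_i\operatorname{tr}(\Sigma_i(s)^{-1}\Sigma_i(s'))\,x_i^\top\Sigma_i(s)x_i\le d\langle G,s'\rangle\rho^t(s).$$
Now (4) follows from $Q_1^2\le TQ_2$. At $s=s^\circ$, optimality gives $\langle G,s'\rangle\le\langle G,s^\circ\rangle\le1$, which proves (5). ∎

**Lemma A.4.** *On $\mathcal E$, step 3 of Phase II returns $\pi$ and $\hat D_t$ with*
$$g_{\hat\theta}(s^{t,\pi})-2\xi\le\hat D_t\le D_t(\hat\theta)+3\xi.$$

*Proof.* Let $z(\pi')=A_{\hat\theta}(\lambda,s^{t,\pi'})$, which is affine in $\pi'$, and let $\bar z=\frac1M\sum_kz^k$. Parts 2 and 3 of Lemma A.2 give $\|z^k-z(\pi^k)\|_1\le2\xi$. Hence $|F(\bar z)-F(z(\pi))|\le2\xi$, which proves the first inequality.

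For the second, note that $F(z)=\min_{u\in U}\{r\cdot c+u\cdot(z-c)\}$. The vector $\lambda^{>t}$ is nonnegative with mass at most $T$. So $\pi^k$ maximizes $u^{(k)}\cdot z(\cdot)$ up to a rounding error of one. Every plan $\pi'$ therefore satisfies
$$F(z(\pi'))\le r\cdot c+u^{(k)}\cdot(z^k-c)+2\xi+1.$$
Projected gradient descent with step $\eta$, squared diameter at most $n$ and gradient norms at most $\Gamma$ has average regret at most $n/(2\eta M)+\eta\Gamma^2/2$ (Zinkevich, 2003). Here $\|z^k-c\|_2\le4\sqrt n\,T$, so the average regret is at most one. Averaging over $k$ gives $F(z(\pi'))\le F(\bar z)+2\xi+2\le F(\bar z)+3\xi$. Now maximize over $\pi'$. ∎

## B Appendix: Proof of Theorem 3.1

For $(\sigma,\kappa)$-bounded arrivals we write $R=\sqrt{dbT/\sigma}$. Note that $\xi\le3R$.

### B.1 Analysis of Phase I

**Lemma B.1.** *On $\mathcal E$, there are at most $116\sqrt{dbT}$ probes. If the arrivals are $(\sigma,\kappa)$-bounded and $\mathrm{OPT}\ge10^9R$, then on $\mathcal E$ Phase II starts at a time $t_1\le241R$.*

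*Proof.* Fix $i$ and a level $v\ge v_0$. Let $\Psi_t$ be the sum of $\exp(-X_i^t(p))$ over $p\in(\Omega_i^t)^2$ with $\rho_i(s^\circ,p)\ge v$. It starts at most $K^2$ and never increases. A probe of $i$ at level $v$ with score $h$ multiplies it by at most $1-h/2$. Just before the last such probe, it is at least $e^{-12b}$ by Lemma A.1. Therefore
$$\sum_tY_t\le2(2\ln K+12b)+1\le29b.$$
Each such probe has score at least $v/(2T_i)$, so there are at most $58bT_i/v$ of them. Summing over $i$ and over powers of two $v\ge v_0$ gives at most $116bT/v_0=116\sqrt{dbT}$ probes.

Now suppose the arrivals are $(\sigma,\kappa)$-bounded. When $i$ has level $v$, the definition of the score gives $\sum_l\lambda_ls^\circ_{il}h_{il}\ge v$. Types with score below $v/(2T_i)$ contribute at most $v/2$ to this sum. Hence $\mathbb E[Y_t\mid\mathcal H_{t-1}]\ge\sigma v/(2T)$. By (3), resource $i$ spends at most $120bT/(\sigma v)$ periods of Phase I at level $v$.

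Let $v$ be the least power of two that is at least $R/d$, so $v\ge v_0$. Each resource spends fewer than $240bT/(\sigma v)\le240R$ periods of Phase I at levels $v$ and above. Levels never increase. So if Phase I includes period $t=\lceil240R\rceil\le T$, then $d\rho^t(s^\circ)<dv\le2R$. By (5),
$$\sqrt{\mathrm{OPT}(\hat\theta)}\ge\sqrt{\mathrm{OPT}}-\sqrt{2R},$$
so $\mathrm{OPT}(\hat\theta)\ge5\cdot10^8R$. Condition (2) then holds. ∎

Let $B\ge0$ be the sum of $\max_iu_i^tf_{iJ_t}-u_{I_t}^tf_{I_tJ_t}$ over the periods with a balancing offer.

**Lemma B.2.** $\mathbb E[B]\le9\sqrt{dbT}$.

*Proof.* Suppose $K\le n$, and let $\alpha_t$ be the maximizing candidate of the offered resource. On $\mathcal E$, the term of period $t$ is at most
$$f_{I_tJ_t}(\alpha_t)-f_{I_tJ_t}\le2\sqrt{\Delta_{I_tJ_t}(\alpha_t,\theta^*_{I_t})}.$$
For a fixed value of $(I_t,\alpha_t)$, these $\Delta$'s sum to at most $12b+1$, by Lemma A.1 applied just before the last occurrence. Cauchy–Schwarz gives $B\le2\sqrt{13nKbT}$ on $\mathcal E$. The complement of $\mathcal E$ contributes at most one to the expectation.

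Suppose $K>n$. We follow Foster and Rakhlin (2020). The optimality conditions for $q$ give, for each $j$,
$$u_j^t\hat f_j-\sum_iq_iu_i^t\hat f_i=n\gamma-\gamma/q_j.$$
Put $\delta_i=|\hat f_i-f_{iJ_t}|$. Then $\delta_j\le\gamma/q_j+q_j\delta_j^2/(4\gamma)$ and $\sum_iq_i\delta_i\le\gamma+\sum_iq_i\delta_i^2/(4\gamma)$. So the conditional expectation of the term of period $t$ is at most
$$(n+1)\gamma+\frac1{2\gamma}\sum_iq_i\delta_i^2.$$

Define the predictions $\hat f_i$ in every period by the same formula. The probabilities they assign to the responses for $i$ have product $\frac1K\sum_\alpha\Lambda_i^T(\alpha)\ge\Lambda_i^T(\theta_i^*)/K$. Taking logarithms and expectations bounds the total expected Kullback–Leibler error by $n\ln K$. By Pinsker's inequality, $\mathbb E\sum_t\delta_{I_t}^2\le nb/2$. Hence $\mathbb E[B]\le(n+1)\gamma T+nb/(4\gamma)\le3\sqrt{dbT}$. ∎

**Proposition B.3.** *On $\mathcal E$, if Phase II never starts, then*
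$$\mathrm{ALG}\ge(1-1/e)\mathrm{OPT}-B-116\sqrt{dbT}-2\xi-n.$$

*Proof.* Let $x_i=\min\{c_i,A_{\theta^*}(N^T,s^*)_i\}$. By Lemma A.2, $\sum_ir_ix_i\ge\mathrm{OPT}-\xi$. Let $\bar y_i=\min\{c_i,y_i^T\}$ and $\psi_i=e^{\bar y_i/c_i-1}\in[1/e,1]$. Since $u_i^t\ge r_i(1-\psi_i)$, Lemmas A.2 and B.1 give
$$\sum_ir_i(1-\psi_i)x_i\le\sum_t\max_iu_i^tf_{iJ_t}\le\sum_tu_{I_t}^ta_t+\xi+B+116\sqrt{dbT}.$$
Comparing a sum with an integral,
$$\sum_tu_{I_t}^ta_t=\sum_ir_i\sum_{k=0}^{\bar y_i-1}(1-e^{k/c_i-1})\le\mathrm{ALG}-\sum_ir_ic_i(\psi_i-1/e)+n.$$
Combine the two displays, using $c_i\ge x_i$ and $(1-\psi_i)+(\psi_i-1/e)=1-1/e$. ∎

### B.2 Analysis of Phases II and III

In this subsection we work on $\mathcal E$ and assume that Phase II starts. Let $w_t$ be the value of $w$ in step 3 at time $t$. Abbreviate $D_t=D_t(\theta^*)$ and $\mathrm{Reg}=\mathrm{OPT}-\mathrm{ALG}$.

**Lemma B.4.** *We have $t_1\le w_{t_1}\le\mathrm{OPT}/99$. If an epoch starts at time $t$ with tolerance $w$ and plan $s$, then $g_{\theta^*}(s)\le3w$ and*
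$$g_\theta(s')\le2g_{\theta'}(s')+w\qquad\text{for all }\theta,\theta'\in\Omega^t\text{ and all plans }s'.\tag{6}$$

In particular, (6) relates $\hat\theta$ and $\theta^*$, in both directions, throughout the epoch.

*Proof.* At time $t_1$, (2) and (5) give
$$|V_\theta(s')-V_{\hat\theta}(s')|\le(2\cdot10^{-3}+10^{-6})\mathrm{OPT}(\hat\theta)\le w/4$$
for all $\theta\in\Omega^{t_1}$ and all $s'$. Thus $|g_\theta-g_{\theta'}|\le w$, which implies (6). Also $\mathrm{OPT}\ge99w$, and $t_1\le w$ by (2).

Assume (6) at the start of an epoch, and let $G=\nabla\Phi(s)$. Move from $s$ towards any plan $s'$. Concavity of $V_{\hat\theta}$ and optimality of $s$ give
$$V_{\hat\theta}(s')-V_{\hat\theta}(s)+w\langle G,s'-s\rangle\le0.$$
Since $G\ge0$ and $\langle G,s\rangle\le1$, it follows that
$$g_{\hat\theta}(s)\le w,\qquad\langle G,s'\rangle\le1+g_{\hat\theta}(s')/w.$$
The first bound and (6) give $g_{\theta^*}(s)\le3w$.

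Suppose the next epoch starts at time $t'$, so that $256dT\rho^{t'}(s)\le w^2$. For $\theta,\theta',\theta''\in\Omega^{t'}$, inequalities (4) and (6) give
$$|V_\theta(s')-V_{\theta'}(s')|\le\frac w8\sqrt{1+g_{\hat\theta}(s')/w}\le\frac{w+g_{\hat\theta}(s')}8\le\frac{w+g_{\theta''}(s')}4.$$
Apply this to an optimal plan for $\theta$, with $\theta''=\theta$, to get $\mathrm{OPT}(\theta)\le\mathrm{OPT}(\theta')+w/4$. Apply it again to $s'$, with $\theta''=\theta'$. Together these give $g_\theta(s')\le\frac54g_{\theta'}(s')+w/2$, which implies (6) for the next epoch. ∎

**Lemma B.5.** *The following bounds hold:*
$$\mathrm{Reg}\le4D_{t_2}+3w_{t_2}+11\xi,\tag{7}$$
$$\mathrm{Reg}\le23w_{t_2-1}+29\xi\qquad\text{if }t_2>t_1,\tag{8}$$
$$\mathrm{Reg}\le10D_{t_2}+20\xi\qquad\text{if the test fires at }t_2.\tag{9}$$

*Proof.* Part 1 of Lemma A.2 gives $\mathrm{Reg}\le g_{\theta^*}(s^{t_2,\pi})+\xi$. By (6) and Lemma A.4, this is at most $2D_{t_2}(\hat\theta)+w_{t_2}+11\xi$. By (6) again, $D_{t_2}(\hat\theta)\le2D_{t_2}+w_{t_2}$. This proves (7).

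If $t_2>t_1$, the test did not fire at $t=t_2-1$. Lemma A.4 gives $D_t(\hat\theta)\le2w_t+2\xi$, so $D_t\le5w_t+4\xi$ by (6). Now (1), (7) and $w_{t_2}\le w_t$ give (8).

If the test fires, either $w_{t_2}\le1$ or $2w_{t_2}<\hat D_{t_2}\le2D_{t_2}+w_{t_2}+3\xi$. In both cases $w_{t_2}\le2D_{t_2}+3\xi$, and (7) gives (9). ∎

### B.3 Proof under Arbitrary Arrivals

Work on $\mathcal E$. If Phase II never starts, apply Proposition B.3. If $t_2=t_1$, use (7) with $D_{t_1}\le t_1\le w_{t_1}$. If $t_2>t_1$, use (8). In the last two cases,
$$\mathrm{Reg}\le23w_{t_1}+29\xi\le\tfrac{23}{99}\mathrm{OPT}+29\xi\le\mathrm{OPT}/e+29\xi.$$
So on $\mathcal E$ we always have $\mathrm{Reg}\le\mathrm{OPT}/e+B+O(\sqrt{dbT})$. The complement of $\mathcal E$ contributes at most one to the expected regret. Lemma B.2 now gives the first claim of Theorem 3.1. ∎

### B.4 Proof under $(\sigma,\kappa)$-Bounded Arrivals

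**Lemma B.6.** *On $\mathcal E$, suppose Phase II starts, and let $m=t_2-t_1$. Then*
$$w_{t_1+j-1}\le65R\sqrt{T/j}\qquad\text{for }1\le j\le m.$$
*If $m\le T/\kappa$, then $D_{t_2}\le t_1+390\sqrt\kappa R$.*

*Proof.* After a plan $s$ has been used for $k$ periods, Lemma A.1 gives $\sigma k\rho^t(s)/T\le12b$. An epoch with tolerance $w$ therefore lasts at most $\lceil3072R^2T/w^2\rceil\le3073R^2T/w^2$ periods. Tolerances halve between epochs. So if the $j$th period of Phase II is played with tolerance $w$, then $j\le\frac43\cdot3073R^2T/w^2$. This proves the first claim.

For the second, let all sums over $\tau$ range over $t_1<\tau\le t_2$. Define the plan
$$\bar s=\frac\kappa T\sum_\tau s^\tau+\Big(1-\frac{\kappa m}T\Big)s^*.$$
By convexity of $g_{\theta^*}$, Lemma B.4 and the first claim,
$$g_{\theta^*}(\bar s)\le\frac\kappa T\sum_{j=1}^m195R\sqrt{T/j}\le390\kappa R\sqrt{m/T}\le390\sqrt\kappa R.$$

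We show that $\bar s$ is still nearly attainable at time $t_2$. For each $i$ and $l$,
$$\lambda_l\bar s_{il}-\sum_\tau\mu_l^\tau s_{il}^\tau=\sum_\tau\Big(\frac{\kappa\lambda_l}T-\mu_l^\tau\Big)s_{il}^\tau+\Big(1-\frac{\kappa m}T\Big)\lambda_ls^*_{il}.$$
The coefficients on the right are nonnegative and sum to $\lambda_l^{\le t_1}+\lambda_l^{>t_2}$. Hence the right side equals $(\lambda_l^{\le t_1}+\lambda_l^{>t_2})\pi'_{il}$ for some plan $\pi'$. The plans $s^{t_2,\pi'}$ and $\bar s$ differ only in how they serve the first $t_1$ periods. Therefore $D_{t_2}\le g_{\theta^*}(\bar s)+t_1$. ∎

We must show that the regret is $O(\min\{\sqrt\kappa R,(R^2T)^{1/3}\})$. If $\mathrm{OPT}<10^9R$, it is at most $\min\{10^9R,T\}$, which suffices.

Otherwise $R\le T$, so both target rates are at least $R$. On $\mathcal E$, Lemma B.1 gives $t_1\le241R\le T/2$. By (8) and Lemma B.6,
$$\mathrm{Reg}=O\big(R\sqrt{T/m}\big)\qquad\text{if }m\ge1.\tag{10}$$
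If the test never fires, then $m\ge T/2$ and (10) gives $O(R)$. If it fires, we obtain the two rates as follows.

- If $m>T/\kappa$, use (10). If $m\le T/\kappa$, use (9) and Lemma B.6. Both give $O(\sqrt\kappa R)$.
- If $m>(R^2T)^{1/3}$, use (10). Otherwise use (9) and the bound $D_{t_2}\le t_1+m$ from (1). Both give $O((R^2T)^{1/3})$.

The complement of $\mathcal E$ adds at most one to the expectation. This completes the proof of Theorem 3.1. ∎

## C Appendix: Proof of Theorem 3.2

### C.1 The Ratio $1-1/e$ with Three Candidates

In the usual hard instance, resources drop out at many possible times, which would require many candidates. We keep such resources available, and make them redundant by switching on better resources for the same customers.

**Gadgets.** Fix integers $k\ge2$ and $H\ge1$. Let $q=1-1/k$ and
$$S=\sum_{j=1}^{k-1}(1-q^{k-j}),\qquad S'=\sum_{j=1}^{k-1}(1-q^{j-1})<S.$$
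A *gadget* has an interval of $N$ periods and $k^{k-1}$ resources, indexed by $v\in[k]^{k-1}$. Each has revenue one and the same capacity $c$. A *$j$-line* is a set of $k$ resources that differ only in coordinate $j$. There are $k^{k-2}$ such lines for each $j$.

Divide the interval into consecutive stages $j=1,\dots,k-1$. Stage $j$ contains one block for each $j$-line, of length
$$N_j=\frac{N(1-q^{k-j})}{k^{k-2}S}.$$
Each resource also has $c$ private customers, who arrive after all gadget intervals.

Each resource has three candidates. Under the first, nobody buys it. Under the other two, customers in the block of a $j$-line containing it buy it with probability $B_j=c/N_j$. These two differ in whether its private customers buy it with probability zero or one. All other purchase probabilities are zero.

**Recursion.** Start with one gadget of depth $1$. In a gadget of depth less than $H$, each block is the interval of a child gadget, with new resources of capacity $c/(k^{k-2}S)$. If the block lies in stage $j$, the child's purchase probability $B'_h$ in its own stage $h$ satisfies
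$$B'_h(1-q^{k-h})=B_j.\tag{11}$$

Choose the root's ratio $c/N$ rational and small enough that all probabilities are at most one. Then scale the root's $c$ and $N$ together so that all lengths and capacities are integers. The types are the blocks of depth $H$ and the private groups. Further scaling makes $T$ arbitrarily large with $n$ and $L$ fixed. The root's total capacity remains a fixed fraction $\delta$ of $T$.

**The random parameter.** Each gadget has an independent uniform vector $\omega\in[k]^{k-1}$. A $j$-line is *live* if its members have $v_h\ne\omega_h$ for all $h<j$, and *dead* otherwise. A resource *survives* if $v_h\ne\omega_h$ for all $h$.

The root is *on*. A child is on exactly when its parent is on and its block belongs to a dead line. Resources of other gadgets take the first candidate. In a gadget that is on, resources take one of the other two, and private customers buy exactly when their resource survives.

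Let $W_h$ be the expected total capacity of the depth-$h$ gadgets that are on. A gadget has $k^{k-2}S'$ dead lines in expectation, independently of whether it is on. Hence $W_{h+1}=(S'/S)W_h$.

**The optimum.** In each gadget that is on, give every surviving resource its private customers. For any other resource $v$, take the first $j$ with $v_j=\omega_j$, and give it the block of its $j$-line. That line is live, and $v$ is its only member with $v_j=\omega_j$. No gadget inside a live block is on, so these assignments are disjoint. Each provides expected demand equal to the resource's capacity. Thus $\mathrm{OPT}\ge\delta T$ always, and $\mathbb E[\mathrm{OPT}]\ge\sum_hW_h$.

**The algorithm.** Help the algorithm by announcing each gadget's $\omega_j$ at the end of its stage $j$. The purchase probabilities in each period are determined by earlier announcements. So the history through the current response is independent of the coordinates not yet announced.

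Let $\chi_i$ indicate that resource $i$ survives and its gadget is on. Let $P_i^t$ be its conditional mean given the announcements before period $t$. Since $\min\{c_i,y_i\}\le\chi_ic_i+(1-\chi_i)y_i$,
$$\mathbb E[\mathrm{ALG}]\le\sum_ic_i\mathbb E\chi_i+\sum_t\mathbb E\max_i(1-P_i^t)f_{iJ_t}(\theta_i^*).\tag{12}$$

Private customers contribute zero to the last sum. For any other period, consider the deepest gadget that is on and contains it, and suppose this gadget is in stage $j$. For members of the current line, $(1-P_i^t)f_{iJ_t}(\theta_i^*)$ equals $B_j(1-q^{k-j})$ if the line is live, and $B_j$ if it is dead. By (11), no resource of an ancestor has a larger value. The line can be dead only at depth $H$.

A gadget has fewer lines than resources, so dead blocks at depth $H$ contribute at most $W_H$ to (12). The surviving resources and live blocks of a gadget that is on contribute, per unit of its total capacity and in expectation,
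$$q^{k-1}+\frac1k\sum_{j=1}^{k-1}q^{j-1}(1-q^{k-j})=1-q^k.$$
Consequently,
$$\mathbb E[\mathrm{ALG}]\le(1-q^k)\sum_hW_h+W_H\le\big(1-q^k+(S'/S)^{H-1}\big)\mathbb E[\mathrm{OPT}].$$
Choose $k$, and then $H$, so that the factor is at most $1-1/e+\varepsilon$. Some realization of $\theta^*$ satisfies the same inequality. This proves (a). ∎

### C.2 Regret under $(\sigma,\kappa)$-Bounded Arrivals

Let $k=n-1$, and define
$$Z=\min\Big\{\sqrt{\kappa kT/\sigma},\,(kT^2/\sigma)^{1/3},\,T\Big\},\qquad Y=Z/16,\qquad m=\lceil\max\{T/\kappa,Y\}\rceil.$$
Then $m\le T/2$ and $m\le2\max\{T/\kappa,Z\}$. It follows that
$$Y^2m\le kT^2/(128\sigma).\tag{13}$$
Put $\beta=(T-m)/k\ge2$, $c=\lfloor\beta/2\rfloor$ and $x=Y/k$.

Resources $1,\dots,k$ have revenue one and capacity $c$. Resource $n$ has revenue $1/2$ and capacity $T$. Group $j\in[k]$ consists of two types.

- The *early* type has total rate $m/k$. It buys resource $j$ or resource $n$, whichever is offered, with probability $Y/m$.
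- The *late* type has total rate $\beta$ and buys only resource $j$. Its purchase probability is $c/\beta\in[1/4,1/2]$ if $\theta_j^*=+$, and $(c-x)/\beta$ if $\theta_j^*=-$. The difference is at most $2Y/T\le1/8$.

All other purchase probabilities are zero. Let $\nu^t$ be uniform on the early types for $t\le m$, and on the late types afterwards. Set $\mu^t=\sigma\lambda/T+(1-\sigma)\nu^t$. These distributions sum to $\lambda$. They are $(\sigma,\kappa)$-bounded because $T/m\le\kappa$ and $T/(T-m)\le2$.

Group $j$ contributes $c+x/2$ to $\mathrm{OPT}$ under $+$, and $c$ under $-$. Let $\alpha\le x$ be the expected number of purchases of $j$ by its early type. By Jensen's inequality, the expected revenue from the group is at most $c+(x-\alpha)/2$ under $+$. Under $-$, it is at most $c-x+\alpha+(x-\alpha)/2$. The respective losses are at least $\alpha/2$ and $(x-\alpha)/2$.

Fix the other parameters. During the first $m$ periods, at most $\sigma m/k$ late customers of group $j$ arrive in expectation. Bernoulli distributions satisfy $\mathrm{KL}(f'\|f)\le(f-f')^2/(f(1-f))$. By the chain rule and (13), the divergence between the two laws of these periods is at most
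$$\frac{\sigma m}k\cdot\frac{16}3\cdot\frac{4Y^2}{T^2}\le\frac16.$$
Their total variation distance is therefore at most $1/2$.

So in each period $t\le m$, the probabilities of offering $j$ to its early type differ by at most $1/2$ between the two signs. The two losses sum to at least
$$\frac12\cdot\frac Ym\cdot\frac{(1-\sigma)m}k\cdot\frac12\ge\frac x8.$$
Averaging over independent uniform signs and summing over groups gives regret at least $Y/16$. Since $k\ge n/2$, this proves (b). ∎

### C.3 Regret under Stationary Arrivals

We adapt the argument of Auer et al. (2002). Take $r_i=1$, $c_i=T$, and $m=\min\{K-1,\lfloor n/2\rfloor\}$ equally likely types. Let $\varepsilon=\frac16\sqrt{mn/T}\le\frac16$. For $\alpha\in\{0,\dots,K-1\}$, set $f_{il}(\alpha)=\frac12+\varepsilon\mathbf 1\{l=\alpha\}$. Give the parameters $1,\dots,m$ to distinct uniformly random resources, and parameter $0$ to the others. Then $\mathrm{OPT}=(\frac12+\varepsilon)T$.

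Fix a type $l$ and condition on the best resources of the other types. The best resource for $l$ is uniform over $k=n-m+1\ge\max\{3,n/2\}$ possibilities. Let $\mathbb P_i$ be the law of the history when it is $i$, and $\mathbb P_0$ the law when no resource has parameter $l$. Let $O_i$ count offers of $i$ to type $l$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\varepsilon^2\mathbb E_0O_i$, and $\sum_i\mathbb E_0O_i\le T/m$. By Pinsker's inequality and Cauchy–Schwarz, every period $t$ satisfies
$$\frac1k\sum_i\mathbb P_i(I_t=i\mid J_t=l)\le\frac1k+\sqrt{\frac{2\varepsilon^2T}{mk}}\le\frac23.$$
The average regret is therefore at least $\varepsilon T/3=\sqrt{mnT}/18$. Since $mn\ge d/3$, this proves (c). ∎
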